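# Optimal Strategies from Random Lifetimes: Real Losses, Matroids and Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gambler repeatedly bets on sets of events, and a Casino assigns each event a loss in $[0,1]$. The Casino must leave some permitted set in which no event has lost more than $k$. Abernethy, Warmuth and Yellin solved this game for single events, binary losses and integer $k$. We solve it for real losses, real $k$, and the bases of any matroid, including the $m$-element subsets. The value is the expected maximum weight of a basis under independent gamma-type weights, minus the rank. We prove that only matroids satisfy this formula at every state. A variant with prices nevertheless gives the exact value for permutations. When $k$ instead bounds the total loss of the best subset or permutation, we find the minimax regret exactly for $k=0$, and up to a factor $1+o(1)$ uniformly in $k$.

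## 1 Introduction

This paper gives exact minimax strategies for sequential decision problems in which each decision is a set of events. As in Abernethy, Warmuth and Yellin [AWY08], the learner is called the Gambler and his opponent the Casino.

**Gambler vs. Casino:**

1. There are $n$ *events* and a nonempty family $\mathcal B$ of $m$-element sets of events, called *tickets*. Each day the Gambler chooses a mixture of tickets. His *bet* is the resulting vector $\mathbf w$ in the convex hull $P(\mathcal B)$ of their indicator vectors.

2. The Casino sees $\mathbf w$ and chooses a loss vector $\boldsymbol\ell\in[0,1]^n$.

3. The Gambler pays $\mathbf w\cdot\boldsymbol\ell$. Each event $i$ has a *reserve* $r_i$, initially a real number $k\ge0$, and the reserves become $\mathbf r-\boldsymbol\ell$.

4. The Casino may play for as long as it wishes, provided that some ticket has a nonnegative reserve on each of its events.

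When the tickets are single events, this is the hedge setting of Freund and Schapire [FS97], which grew out of the Weighted Majority algorithm [LW94]. Exponential weights keep the Gambler's loss below $k+\sqrt{2k\ln n}+\ln n$, which is asymptotically optimal [Vov98]. The main theorem of [AWY08] gives the exact value when the losses are binary and $k$ is an integer. That value is a normalized coupon collector's time, and the optimal bet on an event is its probability of surviving longest in a random walk.

Abernethy and Warmuth [AW10] extended the random walk method to a class of budgeted matrix games, including a cost-sensitive hedge setting. Luo and Schapire [LS14] treated fixed and random horizons with unit loss vectors. In these exact solutions the adversary has finitely many moves. With unrestricted losses and a fixed horizon, even the continuum limit has only recently been solved for five experts [CD26].

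The authors of [AWY08] asked how far their method extends, and named $m$-subsets and permutations as test cases. For these problems the standard algorithms combine exponential weights with a projection [WK08, HW09, KWK10]. Their bounds are matched in order by the lower bounds of [HW09, KWK10, NKW13]. We know of no earlier exact minimax strategy for either problem.

Our solution uses the following random variable. Let $E_0,E_1,\dots$ be independent exponential variables of mean one. For $r=q+f\ge0$, with $q$ an integer and $0\le f<1$, define the *lifetime*

$$T(r):=E_0+E_1+\dots+E_q+fE_{q+1}. \tag{1}$$

Let $T_1,T_2,\dots$ be independent copies of $T(k)$. We prove the following.

- **Matroids (Theorem 7).** If the tickets are the bases of a matroid, the value of the game is
$$\mathbb E\max_{B\in\mathcal B}\sum_{i\in B}T_i-m. \tag{2}$$
The corresponding formula holds at every state, and we identify the unique optimal bet. The case $m=1$ already extends [AWY08] to real losses and budgets. Other cases include $m$-subsets and spanning trees.
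- **Permutations (Theorem 10).** For permutations of $d$ objects, the value is $d\,(\mathbb E\max_{i\le d}T_i-1)$.
- **Scope (Theorem 12).** Formula (2) holds at every state only if the tickets are the bases of a matroid.

Rule 4 bounds the loss of each event of the good ticket. Earlier work on subsets and permutations bounds its total loss instead. The two rules agree when $m=1$ or $k=0$. For the total loss rule we do not find the exact value in general. We do lower the bounds of [WK08, HW09] for every $k$, and we prove that the resulting regret bound is asymptotically exact (Theorem 11).

Section 2 defines the games. Section 3 studies lifetimes, and Section 4 derives the optimal strategies from them. Section 5 gives formulas and an algorithm. Section 6 treats the total loss rule. Section 7 relates the results to coupon collecting and characterizes matroids, and Section 8 lists open problems.

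## 2 The Value of the Game

A *state* is a vector $\mathbf r\in\mathbb R^n$ of reserves. Event $i$ is *live* if $r_i\ge0$ and *dead* otherwise. A ticket is live if all its events are live. A state is *legal* if some ticket is live, and a move $\boldsymbol\ell\in[0,1]^n$ is legal at $\mathbf r$ if $\mathbf r-\boldsymbol\ell$ is legal. Both players may use dead events. A *strategy* of the Gambler maps the past loss vectors to a bet.

**Definition 1** *For a legal state $\mathbf r$, the value is*
$$V_{\mathcal B}(\mathbf r):=\inf_{\text{strategies}}\ \sup\ \sum_t\mathbf w_t\cdot\boldsymbol\ell_t,$$
*where the supremum is over finite sequences of legal moves from $\mathbf r$. We write $v_d(k)$ for the value at $k\mathbf 1$ when there are $d$ events and the tickets are the singletons.*

The game in [AWY08] includes a final day on which the last live event dies. Its value therefore exceeds ours by exactly one.

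**Notation:**

| Symbol | Meaning |
|---|---|
| $\mathbf x(B):=\sum_{i\in B}x_i$ | weight of a set |
| $\lambda(\mathbf r):=\{i:r_i\ge0\}$ | live events |
| $\mathbf e_i$ | $i$th unit vector |
| $\mathbf s:=\sum_t\boldsymbol\ell_t$ | cumulative losses of the events |
| $L:=\sum_t\mathbf w_t\cdot\boldsymbol\ell_t$ | Gambler's loss |
| $L^*:=\min_{B\in\mathcal B}\mathbf s(B)$ | loss of the best ticket |
| $H_n:=1+\frac12+\dots+\frac1n$ | harmonic number |

### 2.1 The Pooled Game

In the *pooled game*, rule 4 is replaced by the requirement $L^*\le k$. Denote its value by $W_{\mathcal B}(k)$. From the definitions,

$$W_{\mathcal B}(0)=V_{\mathcal B}(\mathbf 0),\qquad W_{\mathcal B}(k)\ge V_{\mathcal B}\big(\tfrac km\mathbf 1\big). \tag{3}$$

We record three simple tactics of the Casino. The third is the reduction used for lower bounds in [HW09].

**Lemma 2**

*(a) From state $\mathbf r$, the Casino can collect $\mathbf r(B)$ for any live ticket $B$.*

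*(b) If a strategy guarantees $L\le u$ whenever $L^*\le k$, then it guarantees $L-L^*\le u-k$ whenever $L^*\le k$. Hence $W_{\mathcal B}(k)-k$ is the minimax regret of the pooled game, and is nondecreasing in $k$.*

*(c) If $d$ tickets partition the events, then $V_{\mathcal B}(k\mathbf 1)\ge m\,v_d(k)$.*

**Proof:** (a) Repeatedly give loss $\min(r_i,1)$ to each $i\in B$ and loss 1 to all other events. All tickets have the same size, so each loses at least as much as $B$ on every day.

(b) Extend the sequence by giving equal losses to all events until $L^*=k$. This raises $L$ and $L^*$ by the same amount.

(c) Let the tickets be $B_1,\dots,B_d$. Simulate the $d$-event game by giving every event of $B_j$ the loss of event $j$. A bet $\mathbf w$ then loses $m$ times as much as the probability vector $(\mathbf w(B_j)/m)_{j\le d}$. ■

## 3 A Randomized Casino

We now describe a Casino that ignores the bets and makes every live event lose at expected rate one, in continuous time.

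### 3.1 A Random Walk with Fractional Steps

For $r\ge0$, let $a(r)$ be the fractional part of $r$ if it is nonzero, and let $a(r)=1$ otherwise. An event with reserve $r$ waits an exponential time of mean $a(r)$, loses $a(r)$, and repeats this until it dies. Its time of death is distributed as $T(r)$ in (1), and $\mathbb E\,T(r)=r+1$.

For $r<0$ we put $T(r):=-\infty$. With the $E_j$ held fixed, $T(r)$ is nondecreasing in $r$.

The next lemma compares an arbitrary loss $a$ with the loss $a(r)$ used by the walk.

**Lemma 3** *For $r\ge0$, $a\in[0,1]$ and $z\in\mathbb R$,*
$$\mathbb E(T(r)-z)^+-\mathbb E(T(r-a)-z)^+\ \ge\ a\Pr(T(r)>z). \tag{4}$$
*Equality holds for $a=a(r)$, provided that $r>0$ or $z\ge0$.*

**Proof:** Let $g(x)=\varepsilon\ln(1+e^{(x-z)/\varepsilon})$. This function is positive and convex, and each of its derivatives is bounded. As $\varepsilon\to0$, it tends uniformly to $(x-z)^+$, and $g'$ tends boundedly to $\mathbf 1[x>z]$ for $x\ne z$.

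For $c\ge0$ let $M_cg(x):=\mathbb E\,g(x+cE_0)$, and let $D$ denote differentiation. These operators commute, and $M_c$ preserves convexity. Integration by parts shows that $(1-cD)M_c$ is the identity.

Suppose that $b,c,c'\ge0$ and $a+b=c+c'$. Put $G=M_bM_cM_{c'}g$. Then
$$
\begin{aligned}
(1-aD)M_cM_{c'}g-M_bg
&=\big[(1-aD)(1-bD)-(1-cD)(1-c'D)\big]G\\
&=(ab-cc')\,G''.
\end{aligned}\tag{5}
$$

Write $r=q+f$ as in (1), and first assume $a\le r$. In distribution,
$$T(r)=X+cE+c'E',\qquad T(r-a)=X+bE,$$
where $X,E,E'$ are independent, $E$ and $E'$ are standard exponentials, and the parameters are as follows.

| Case | $X$ | $(b,c,c')$ | $ab-cc'$ |
|---|---|---|---|
| $a\le f$ | $E_0+\dots+E_q$ | $(f-a,\ f,\ 0)$ | $a(f-a)$ |
| $f<a\le r$ | $E_0+\dots+E_{q-1}$ | $(1+f-a,\ 1,\ f)$ | $(1-a)(a-f)$ |

The last column is nonnegative, and it vanishes when $a=a(r)$. Evaluating (5) at $X$ and taking expectations gives
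$$\mathbb E\,g(T(r))-\mathbb E\,g(T(r-a))\ge a\,\mathbb E\,g'(T(r)),$$
with equality when $a=a(r)$. Since $T(r)$ has a density, letting $\varepsilon\to0$ proves the claim.

Now assume $a>r$. Then $T(r)=E_0+fE_1$, and the second term of (4) is zero. Since $(1-D)M_1$ is the identity,
$$\mathbb E\,g(T(r))-\mathbb E\,g'(T(r))=\mathbb E\,g(fE_1)\ge0.$$
This gives (4) in the limit, because $a\le1$. Finally, $a(r)>r$ only when $r=0$. In that case $a(r)=1$, and for $z\ge0$ both sides of (4) equal $e^{-z}$. ■

### 3.2 Survival Probabilities

Let $\mathcal M$ be the family of bases of a matroid of rank $m$ on the events. That is, for $B,B'\in\mathcal M$ and $i\in B\setminus B'$, there is a $j\in B'\setminus B$ with $B-i+j\in\mathcal M$. In the rest of this section, legality refers to $\mathcal M$.

We also attach a *price* $y_i\in\mathbb R$ to each event. Prices will be needed when the tickets do not form a matroid.

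**Definition 4** *At a legal state $\mathbf r$, draw independent lifetimes $T_i\sim T(r_i)$, and give event $i$ the score $T_i-y_i$. The* surviving basis *$B^*$ is the member of $\mathcal M$ with the largest total score. Put*
$$F(\mathbf r,\mathbf y):=\mathbb E\max_{B\in\mathcal M}(\mathbf T-\mathbf y)(B),\qquad p_i(\mathbf r,\mathbf y):=\Pr(i\in B^*).$$
*We omit $\mathbf y$ when it is zero.*

The surviving basis is live and almost surely unique. Hence $\mathbf p(\mathbf r,\mathbf y)\in P(\mathcal M)$. The function $F$ is convex in $\mathbf y$, and dominated convergence gives $\nabla_{\mathbf y}F=-\mathbf p$.

**Lemma 5** *If $\mathbf r'\le\mathbf r$ are legal states with $r'_i=r_i$, then $p_i(\mathbf r',\mathbf y)\ge p_i(\mathbf r,\mathbf y)$.*

**Proof:** If $i$ is dead, both sides vanish. By the greedy algorithm, a live event belongs to $B^*$ exactly when it is not spanned by the events of higher score. Use the same exponentials at both states. Passing to $\mathbf r'$ preserves the score of $i$ and raises no other score, so the set of events scoring above $i$ can only shrink. ■

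### 3.3 Expected Lifetimes

The survival probabilities control how quickly $F$ falls.

**Lemma 6** *For every legal move $\boldsymbol\ell$ at $\mathbf r$,*
$$F(\mathbf r,\mathbf y)-F(\mathbf r-\boldsymbol\ell,\mathbf y)\ \ge\ \mathbf p(\mathbf r,\mathbf y)\cdot\boldsymbol\ell. \tag{6}$$
*Equality holds if $\mathbf y=\mathbf 0$ and $\boldsymbol\ell=a(r_i)\mathbf e_i$ for a live event $i$.*

**Proof:** First take $\boldsymbol\ell=a\mathbf e_i$. If $i$ belongs to no live basis, both sides vanish. If $i$ belongs to every live basis, then legality forces $a\le r_i$, and both sides equal $a$.

In the remaining case, condition on the other lifetimes. Let $A_0$ be the best score of a basis avoiding $i$, and let $A_1+T_i$ be the best score of a basis containing $i$. Both $A_0$ and $A_1$ are finite. With $z=A_0-A_1$, the best score overall is
$$A_0+(T_i-z)^+,$$
and $i\in B^*$ exactly when $T_i>z$. Lemma 3 now gives (6).

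If $\mathbf y=\mathbf 0$, take the best basis containing $i$. Since some live basis avoids $i$, we can exchange $i$ for another live event, whose score is nonnegative. Thus $z\ge0$, and the equality case of Lemma 3 applies.

For general $\boldsymbol\ell$, subtract its coordinates one at a time. Every intermediate state dominates $\mathbf r-\boldsymbol\ell$ and so is legal. Just before coordinate $i$ is changed, the state $\mathbf r'$ satisfies $\mathbf r'\le\mathbf r$ and $r'_i=r_i$. By the single-coordinate case and Lemma 5, this change lowers $F$ by at least $\ell_ip_i(\mathbf r',\mathbf y)\ge\ell_ip_i(\mathbf r,\mathbf y)$. Sum over $i$. ■

Splitting a move by means of monotone survival probabilities is the idea behind Lemma 11 and Theorem 12 of [AWY08].

## 4 The Optimal Strategy

We can now prove the two main theorems. Following the practice of [AWY08], each formal proof is preceded by a sketch in plain English.

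**Theorem 7** *Let the tickets be the bases $\mathcal M$ of a matroid of rank $m$. At every legal state $\mathbf r\in\mathbb R^n$,*
$$V_{\mathcal M}(\mathbf r)=F(\mathbf r)-m,$$
*and the Gambler attains this value by always betting the survival probabilities $\mathbf p$ of the current state. If $\mathbf r$ is integral, the Casino can force this value with binary losses.*

**Proof:** (*English Version*) A Gambler who bets $\mathbf p$ never pays more than the decrease in $F$. Against any bet, the Casino can find a step of the random walk that collects the whole decrease. It takes such steps until a single basis with zero reserves remains, and there $F=m$.

**Proof:** (*Formal Version*) Put $U=F-m$. If $B$ is a live basis, then $U(\mathbf r)\ge\mathbf r(B)\ge0$. Summing (6) over the days shows that betting $\mathbf p$ loses at most $U(\mathbf r)$.

For the lower bound, let $J$ be the set of live events $i$ for which $a(r_i)\mathbf e_i$ is legal. A live event outside $J$ has zero reserve and belongs to every live basis, so its survival probability is 1. If $J$ is empty, the live events therefore form one basis with zero reserves, and $U(\mathbf r)=0$.

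Suppose $J$ is nonempty. Let $\mathbf w$ be any bet, and let $\delta$ be its total weight on dead events. Both $\mathbf w$ and $\mathbf p(\mathbf r)$ have total weight $m$, so
$$\sum_{i\in J}(w_i-p_i(\mathbf r))=-\delta+\sum_{i\in\lambda(\mathbf r)\setminus J}(1-w_i)\ge-\delta.$$
Hence some $i\in J$ satisfies $w_i+\delta\ge p_i(\mathbf r)$.

The Casino gives loss $a(r_i)$ to this event, loss 1 to every dead event, and loss 0 to the rest. Losses on dead events affect neither legality nor $U$. By the equality case of Lemma 6, the Casino collects
$$a(r_i)w_i+\delta\ \ge\ a(r_i)p_i(\mathbf r)\ =\ U(\mathbf r)-U(\mathbf r-\boldsymbol\ell).$$
Each such move lowers $\sum_{j\in\lambda(\mathbf r)}(\lceil r_j\rceil+1)$ by one. After finitely many moves $J$ is empty, and the Casino has collected at least the initial value of $U$. From an integral state, all these moves are binary. ■

**Corollary 8** *In the matroid game, $\mathbf p(\mathbf r)$ is the only optimal bet at $\mathbf r$.*

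**Proof:** Any other bet has $w_i>p_i(\mathbf r)$ for some $i$. Then $p_i(\mathbf r)<1$, so $i$ is dead or lies in $J$. The move $\mathbf e_i$ in the first case, or $a(r_i)\mathbf e_i$ in the second, collects strictly more than the decrease in $U$. The Casino then continues as above. ■

We turn to permutations. Here the events are the cells of a $d\times d$ array, and a ticket takes one cell from each row and each column. For $d\ge2$ these tickets do not form a matroid, but they are contained in the matroid whose bases take one cell from each row. The next lemma uses prices to bring the bet back into $P(\mathcal B)$. The prices play the role of the projections in [HW09, KWK10].

**Lemma 9** *Let $\mathcal B$ be a nonempty subfamily of the bases $\mathcal M$ of a matroid. At a state $\mathbf r$ legal for $\mathcal B$, define*
$$\Phi(\mathbf r):=\inf_{\mathbf y\in\mathbb R^n}\Big[F(\mathbf r,\mathbf y)+\max_{B\in\mathcal B}\mathbf y(B)\Big].$$
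*Then*
$$\max_{B\in\mathcal B}\mathbb E\,\mathbf T(B)\le\Phi(\mathbf r)\le F(\mathbf r). \tag{7}$$
*Moreover, some $\mathbf w\in P(\mathcal B)$ satisfies $\mathbf w\cdot\boldsymbol\ell\le\Phi(\mathbf r)-\Phi(\mathbf r-\boldsymbol\ell)$ for all moves $\boldsymbol\ell$ legal for $\mathcal B$. Consequently $V_{\mathcal B}(\mathbf r)\le V_{\mathcal M}(\mathbf r)$.*

**Proof:** Let $\sigma(\mathbf y)=\max_{B\in\mathcal B}\mathbf y(B)$ and $\psi=F(\mathbf r,\cdot)+\sigma$. Using the same ticket in both maxima gives the first inequality of (7). Taking $\mathbf y=\mathbf 0$ gives the second.

The infimum need not be attained, so for $\varepsilon>0$ let $\mathbf y_\varepsilon$ minimize $\psi(\mathbf y)+\frac\varepsilon2\|\mathbf y\|^2$. Comparison with any fixed $\mathbf y$ shows that $\psi(\mathbf y_\varepsilon)\to\Phi(\mathbf r)$ as $\varepsilon\to0$. Comparison with $\mathbf 0$ gives $\frac\varepsilon2\|\mathbf y_\varepsilon\|^2\le\psi(\mathbf 0)-\Phi(\mathbf r)$, so $\varepsilon\mathbf y_\varepsilon\to\mathbf 0$.

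The optimality condition for $\mathbf y_\varepsilon$ is
$$\mathbf p(\mathbf r,\mathbf y_\varepsilon)-\varepsilon\mathbf y_\varepsilon\in\partial\sigma(\mathbf y_\varepsilon)\subseteq P(\mathcal B).$$
Along some sequence $\varepsilon\to0$, the vectors $\mathbf p(\mathbf r,\mathbf y_\varepsilon)$ therefore converge to a bet $\mathbf w\in P(\mathcal B)$. For every legal $\boldsymbol\ell$, Lemma 6 gives
$$\Phi(\mathbf r-\boldsymbol\ell)\le F(\mathbf r-\boldsymbol\ell,\mathbf y_\varepsilon)+\sigma(\mathbf y_\varepsilon)\le\psi(\mathbf y_\varepsilon)-\mathbf p(\mathbf r,\mathbf y_\varepsilon)\cdot\boldsymbol\ell.$$
Passing to the limit proves the claim about $\mathbf w$.

By (7), $\Phi\ge m$ at every legal state. A Gambler who makes these bets thus loses at most $F(\mathbf r)-m=V_{\mathcal M}(\mathbf r)$. ■

**Theorem 10** *Suppose the events are divided into $m$ rows of size $d$, every ticket has one event in each row, and some $d$ tickets partition the events. Then for every real $k\ge0$,*
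$$V_{\mathcal B}(k\mathbf 1)=m\,v_d(k)=m\Big(\mathbb E\max_{i\le d}T_i-1\Big),$$
*where the $T_i$ are independent copies of $T(k)$. The bets of Lemma 9 attain this value. In particular, the value for permutations of $d$ objects is $d\,v_d(k)$.*

**Proof:** (*English Version*) With prices, the Gambler does as well as if each row were a separate game on $d$ events. By tying together the events of $d$ disjoint tickets, the Casino makes him play one such game at $m$ times the stakes. The two bounds coincide.

**Proof:** (*Formal Version*) Let $\mathcal M$ consist of all sets with one event in each row. This is a partition matroid, and its surviving basis takes the longest lifetime in each row. Theorem 7, applied to $\mathcal M$ and to a single row, gives
$$V_{\mathcal M}(k\mathbf 1)=m\Big(\mathbb E\max_{i\le d}T_i-1\Big)=m\,v_d(k).$$
Lemma 9 supplies the upper bound, and Lemma 2(c) supplies the lower bound. For permutations, the $d$ cyclic shifts partition the cells. ■

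The theorem also covers the perfect matchings of any $d$-regular bipartite graph, since its edges split into $d$ perfect matchings. The value depends only on the degree and the number of vertices.

## 5 Recurrences, Formulas and a Randomized Algorithm

### 5.1 A Recurrence

In the matroid game, let $J$ be as in the proof of Theorem 7. Lemma 6 gives
$$p_i(\mathbf r)=\frac{V_{\mathcal M}(\mathbf r)-V_{\mathcal M}(\mathbf r-a(r_i)\mathbf e_i)}{a(r_i)}\quad(i\in J),\qquad\sum_{i\in J}p_i(\mathbf r)=m-|\lambda(\mathbf r)\setminus J|.$$
Together with $V_{\mathcal M}=0$ when $J$ is empty, these equations determine the value and the bet by a finite recursion, although the Casino has a continuum of moves.

### 5.2 Closed Forms

For $m$-subsets, $F$ is the expected sum of the $m$ longest lifetimes. The $j$th largest of $n$ standard exponentials has mean $\sum_{i=j}^n1/i$. Thus at $k=0$,
$$V_{m\text{-subsets}}(\mathbf 0)=m(H_n-H_m),\qquad V_{\text{permutations}}(\mathbf 0)=d(H_d-1). \tag{8}$$

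For two singleton tickets and $0\le k\le1$, the recurrence gives
$$v_2(k)=\frac{3k}{2}+\frac1{2(1+k)}.$$
This function is strictly convex. The value at fractional budgets is therefore not the linear interpolation of the integer values.

### 5.3 A Strategy That Uses One Sample

Suppose the Gambler must buy a single ticket each day and may keep his random choice hidden.

**Algorithm 1** Optimal randomized bet for a matroid

```
Input: legal state r
for each live event i do
    q ← floor(r_i)
    T_i ← Gamma(q + 1, 1) + (r_i − q) · Exp(1)
end for
Return the maximum-weight live basis, found greedily.
```

With fresh independent samples each day, the expected bet is exactly $\mathbf p(\mathbf r)$. Minimax play in expectation thus costs at most $2n$ random draws and one greedy computation per day. The algorithm is a form of Follow the Perturbed Leader [KV05] in which the noise depends on the reserve. The use of an expected maximum as a potential for such algorithms is developed in [ALST14].

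## 6 Comparison to Previous Bounds

Earlier bounds for subsets and permutations concern the pooled game. For $h>0$ define
$$R(k,h):=\inf_{\eta>0}\frac{\eta k+h}{1-e^{-\eta}}-k.$$
This function is nondecreasing in both arguments, and $R(\alpha k,\alpha h)=\alpha R(k,h)$ for $\alpha>0$. We have $R(0,h)=h$. For $k>0$, choosing $\eta$ with $k(e^\eta-1-\eta)=h$ gives
$$R(k,h)\le k(e^\eta-1)=h+k\eta\le h+\sqrt{2kh}. \tag{9}$$

The algorithms of [WK08, HW09] have regret at most $R(k,m\ln\frac nm)$ for $m$-subsets and $R(k,d\ln d)$ for permutations. We replace the second argument by the strictly smaller value (8), and prove a matching lower bound.

**Theorem 11** *Let $\mathcal B$ be the $m$-subsets of $n>m$ events, with $h=m(H_n-H_m)$, or the permutations of $d\ge2$ objects, with $h=d(H_d-1)$. Then $W_{\mathcal B}(0)=h$, and*
$$(1-o(1))\,R(k,h)\ \le\ W_{\mathcal B}(k)-k\ \le\ R(k,h).$$
*Here $o(1)\to0$ as $h\to\infty$, uniformly over all $k\ge0$ and all these families.*

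For a single expert, asymptotic optimality goes back to [Vov98], and Lemma 2(c) transfers such results to families with many disjoint tickets. The lower bound here also covers bounded $n/m$, where that reduction does not give the sharp constant.

**Proof:** The value at zero follows from (3) and (8).

*Upper bound.* Let $\mathcal M$ be the $m$-subsets themselves, or the row matroid for permutations (with $m=d$). In both cases $V_{\mathcal M}(\mathbf 0)=h$. Fix $\eta>0$ and put $\beta=e^{-\eta}$. Treat all events as permanently live, and replace their lifetimes by the exponential perturbations
$$X_i=\frac{E_i-\eta s_i}{1-\beta}.$$
A loss $a\in[0,1]$ lowers $X_i$ by $\eta a/(1-\beta)\ge a$. It lowers $\mathbb E(X_i-z)^+$ by
$$\int_0^{\eta a/(1-\beta)}\Pr(X_i>z+x)\,dx\ \ge\ \frac{1-e^{-\eta a}}{1-\beta}\Pr(X_i>z)\ \ge\ a\Pr(X_i>z).$$
The $X_i$ are also independent and have densities. These are the only properties of lifetimes used to prove Lemma 5, inequalities (6) and (7), and the one-day inequality of Lemma 9. The corresponding potential $\Phi$ starts at no more than $(h+m)/(1-\beta)$ and ends at no less than $(m-\eta L^*)/(1-\beta)$. Hence
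$$L\le\frac{\eta L^*+h}{1-\beta},$$
and we optimize over $\eta$.

*Lower bound for subsets.* Fix $\delta\in(0,\frac12)$ and let $h\to\infty$. Implied constants depend only on $\delta$. If $k\le\delta^2h$, then Lemma 2(b) and (9) give
$$W_{\mathcal B}(k)-k\ge h\ge R(k,h)/(1+2\delta).$$
So assume $k>\delta^2h$, and put
$$\Lambda=m\ln\frac nm,\quad v=m\Big(1-\frac mn\Big),\quad\Delta=8(\sqrt v+1),\quad\theta=\ln\frac n{m+\Delta},\quad\kappa=(1-\delta)k.$$
We have $h\le\Lambda\le h+1$ and $v\le\min(m,\Lambda)$. Thus $\Delta=O(\sqrt h)$. Since $\Lambda-\Delta\le m\theta\le\Lambda$, we get $m\theta\sim h$, and in particular $\theta>0$. Define $\eta>0$ by
$$\kappa(e^\eta-1-\eta)=m\theta,$$
so that $\eta=O(1)$. Set $\beta=e^{-\eta}$, $c=\eta/(1-\beta)>1$ and $b=\theta/(1-\beta)$.

The Casino runs independent rate-one Poisson processes $N_i$. Event $i$ *retires* at the first time $\tau_i$ at which $t-cN_i(t)=b$, if there is one. Until then, each jump of $N_i$ produces a day with loss vector $\mathbf e_i$. A retired event receives no more loss. Its total loss $Q_i$ satisfies $\tau_i=b+cQ_i$.

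*Step 1: one event.* The likelihood ratio of a rate-$\beta$ process to a rate-one process at time $t$ is $e^{(1-\beta)(t-cN_i(t))}$. At $\tau_i$ it equals $e^\theta$. Under rate $\beta$, the process $t-cN_i(t)$ has no upward jumps and has positive drift
$$1-c\beta=\frac{e^\eta-1-\eta}{e^\eta-1},$$
so $\tau_i$ is finite and has an exponential tail. Under rate one, it follows that
$$\Pr(\tau_i<\infty)=e^{-\theta}=\frac{m+\Delta}{n},$$
and that the path up to $\tau_i$, conditioned on retirement, has the rate-$\beta$ law.

Under this conditional law, Wald's identities say that $Q_i-\beta\tau_i=(1-c\beta)Q_i-\beta b$ has mean zero and variance $\mathbb E\,Q_i$. Therefore
$$m\,\mathbb E\,Q_i=\kappa,\qquad mb+c\kappa=\kappa e^\eta,\qquad\frac{m\operatorname{Var}Q_i}{\kappa^2}=\frac{(e^\eta-1)^2}{(e^\eta-1-\eta)\,m\theta}=O(1/h). \tag{10}$$

*Step 2: the budget.* The number $Y$ of events that ever retire is binomial, with mean $m+\Delta$ and variance at most $v+\Delta$. By Chebyshev's inequality, with probability at least $3/4$,
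$$m\le Y\le m+2\Delta\le33m.$$
Condition on a set of retiring events of such a size. Let $K$ be the total loss of the first $m$ to retire, with ties broken arbitrarily. Then $K-\kappa$ is the sum of all $Y$ centered losses $Q_i-\kappa/m$, minus at most $2\Delta$ of them. By Cauchy–Schwarz and (10),
$$\mathbb E|K-\kappa|\le(1+\sqrt{2\Delta})\sqrt{Y\operatorname{Var}Q_i}=O(\kappa h^{-1/4}).$$
For large $h$, then, with probability greater than $1/2$,
$$Y\ge m\quad\text{and}\quad(1-\delta)\kappa\le K\le k. \tag{11}$$

*Step 3: the Gambler's loss.* Fix a strategy, extended arbitrarily to sequences that exceed the budget. Let $L_t$ be its loss by time $t$. Let $A_t$ be the time integral of the weight that its pending bet puts on unretired events. Then $L_t-A_t$ is a martingale. Its predictable quadratic variation is at most $A_t$, because $w_i\le1$.

Put $u=mb+ck$, and stop this martingale when $A_t$ reaches $u$. Doob's maximal inequality and the monotonicity of $L_t$ show that, with probability at least $3/4$,
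$$L_t\ge\min(A_t,u)-2\sqrt u\qquad\text{for all }t. \tag{12}$$

Choose an outcome satisfying both (11) and (12), and end the game at the $m$th retirement. While $j$ events are retired, the unretired events carry weight at least $m-j$. So the final value of $A_t$ is at least the sum of the first $m$ retirement times, which is $mb+cK\le u$. Also $L^*\le K\le k$. Since the strategy was arbitrary, Lemma 2(b), (10) and (11) give
$$W_{\mathcal B}(k)-k\ \ge\ mb+(c-1)K-2\sqrt u\ \ge\ (1-\delta)\kappa(e^\eta-1)-2\sqrt u.$$

The last term is negligible. Indeed $u\le ke^\eta=O(\kappa)$, whereas $\kappa(e^\eta-1)\ge\sqrt{\kappa m\theta}$ and $m\theta\to\infty$. Finally, (9) gives
$$\kappa(e^\eta-1)\ge R(\kappa,m\theta)\ge(1-\delta)R(k,h)$$
for large $h$. Since $\delta$ was arbitrary, the bound follows.

*Lower bound for permutations.* By (3) and Theorem 10, $W_{\mathcal B}(k)\ge d\,v_d(k/d)$. Apply the subset bound with $m=1$ and $n=d$, and use $d\,R(k/d,H_d-1)=R(k,h)$. ■

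## 7 Connections to Classical Combinatorics

At an integral state, $T_i$ is the time of the $(r_i+1)$st arrival of a Poisson process. Merging the $n$ processes gives uniformly random coupons arriving at rate $n$, which is the usual Poisson embedding of the coupon collector's problem [Hol86]. By Wald's identity, $n\,\mathbb E\max_iT_i$ is the expected number of draws needed to complete the collection. This recovers the main theorem of [AWY08]. For $m$-subsets, $nF$ is the sum of the expected draw counts at which the last $m$ coupon types are completed.

The lifetime formula also characterizes matroids. We use the theorem of Gelfand, Goresky, MacPherson and Serganova [GGMS87]: a nonempty family $\mathcal B$ of $m$-sets is the family of bases of a matroid if and only if every edge of $P(\mathcal B)$ is parallel to some $\mathbf e_i-\mathbf e_j$.

**Theorem 12** *The identity $V_{\mathcal B}(\mathbf r)=\mathbb E\max_{B\in\mathcal B}\mathbf T(B)-m$, with independent $T_i\sim T(r_i)$, holds at all legal states if and only if $\mathcal B$ is the family of bases of a matroid.*

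**Proof:** One direction is Theorem 7. Suppose $\mathcal B$ is not a matroid. Then $P(\mathcal B)$ has an edge joining tickets $B,B'$ with $\gamma:=|B\setminus B'|\ge2$. Choose an integer vector $\boldsymbol\rho$ whose maximizers over $\mathcal B$ are exactly $B$ and $B'$. Adding a constant to its entries, assume $\rho_i\ge1$.

Let $t=j^2$ and $K=j^3$, with $j\to\infty$, and consider the state $\mathbf r=K\mathbf 1+t\boldsymbol\rho$. Put $b=\mathbf r(B)=\mathbf r(B')$. Every other ticket has total reserve at most $b-t$, and $t/\sqrt K\to\infty$.

The vector $(\mathbf T-\mathbf r-\mathbf 1)/\sqrt K$ is bounded in $L^2$ and converges in law to a standard Gaussian vector $\mathbf g$. Since $\mathbb E\max(\mathbf g(B),\mathbf g(B'))=\sqrt{\gamma/\pi}$,
$$\mathbb E\max_{C\in\mathcal B}\mathbf T(C)-m=b+(\sqrt\gamma+o(1))\sqrt{K/\pi}. \tag{13}$$

The Casino does better by correlating the losses. Each day it tosses a fair coin. It gives loss 1 to $B\setminus B'$ and loss 0 to $B'\setminus B$ on heads, and the reverse on tails. All other events lose $1/2$. Let $S_\nu$ be heads minus tails after $\nu$ days. Stop on the first day $\nu$ with $|S_\nu|=2t$, or on day $2K$ if that comes sooner.

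No event has lost more than $K+t$, so all are live. The Gambler's expected loss is $m\,\mathbb E\nu/2$. The better of $B$ and $B'$ has total reserve $b-m\nu/2+\gamma|S_\nu|/2$, which the Casino collects by Lemma 2(a). Thus
$$V_{\mathcal B}(\mathbf r)\ge b+\frac\gamma2\,\mathbb E|S_\nu|.$$

Kolmogorov's inequality gives $\Pr(\nu<2K)\le K/(2t^2)\to0$. Hence $\mathbb E(S_{2K}-S_\nu)^2=\mathbb E(2K-\nu)=o(K)$, and $\mathbb E|S_\nu|\sim2\sqrt{K/\pi}$. We obtain
$$V_{\mathcal B}(\mathbf r)\ge b+(\gamma+o(1))\sqrt{K/\pi},$$
which exceeds (13) for large $j$. ■

## 8 Conclusion

Independent lifetimes solve the Gambler/Casino game at every state precisely when the tickets form a matroid, and they do so for real losses and budgets. With prices, they also give the exact value for permutations.

Two questions remain. The permutation strategy is minimax from equal reserves, but we do not know the value at general states, or whether an optimal permutation can be sampled as cheaply as in Algorithm 1. For the pooled game with $m>1$ and $k>0$, we have determined the regret only asymptotically. An exact solution would have to account for the Casino's freedom to divide its budget adaptively among the events of the best ticket.
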